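# Sharp limits of bias reduction for the tail index of a right-censored distribution with several tail exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-bias estimators of a tail index remove finitely many terms of the expansion of the tail. We determine how far bias reduction can go when this expansion is a convergent series in $d\ge2$ unknown powers, as it is for the GEV and the shifted Burr and Fréchet models. The censoring distribution is unknown and arbitrary.

Under Pareto-type censoring of any strength, the bias can be removed entirely above an explicit threshold $x_n=\exp\{c(\log n)^{1-1/d}\}$, and the constant $c$ cannot be lowered by any estimator. In general, the rate $n^{-1/2+o(1)}$ is attainable if and only if the censoring tail satisfies $-\log\overline G(x)=o((\log x)^{d/(d-1)})$. Under finite follow-up the index remains estimable, and the optimal rate is $\exp\{-(c'+o(1))(\log n)^{d/(2d-1)}\}$, with an explicit $c'$. A single estimator attains all these rates without knowing $d$, the exponents or the censoring distribution.

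## 1. Introduction

### 1.1. A review of bias reduction in tail index estimation

Consider independent copies $X_1,\dots,X_n$ of a positive random variable with distribution function $F$. In Hall's model the tail $\overline F=1-F$ satisfies
$$
\overline F(x)=C_1x^{-1/\gamma_1}\{1+D_1x^{-\beta_1}(1+o(1))\},\qquad x\to\infty, \tag{1.1}
$$
and the quantity of interest is the tail index $\gamma_1>0$. The estimator of Hill (1975) and the kernel estimators of Csörgő, Deheuvels and Mason (1985) use the $k$ largest observations. Their standard deviation is of order $k^{-1/2}$, and the second term of (1.1) creates a bias that limits $k$. When the remainder is only known to be bounded by a power of $x$, this limit is unavoidable (Hall and Welsh, 1984; Drees, 2001; Carpentier and Kim, 2015).

When the remainder has more structure, one may estimate the bias and subtract it. Feuerverger and Hall (1999) removed the leading term, and Caeiro, Gomes and Pestana (2005) did so without increasing the asymptotic variance. Holan and McElroy (2010) fitted a Fourier series over a broad range of quantiles. Recently, Zhou (2026) removed any fixed number of powers of a single unknown $x^{-\beta_1}$ and computed the cost by Müntz's formula. A correction of finite order still leaves a bias of polynomial size. This raises the question of how many extremes could be used if the whole expansion were corrected.

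### 1.2. Convergent Hall series

The usual examples of (1.1) satisfy, for large $x$,
$$
\overline F(x)=x^{-1/\gamma_1}\,\Psi(x^{-b_1},\dots,x^{-b_d}), \tag{1.2}
$$
where $\Psi$ is analytic near the origin and $\Psi(0)>0$. One exponent suffices for the standard Burr and Fréchet laws. A location shift introduces the further exponent $1$, and the GEV law has the two exponents $1$ and $1/\gamma_1$. If $d$ may vary, the family (1.2) is closed under shifts, finite mixtures, and minima and maxima of independent variables.

Put $\alpha=1/\gamma_1$ and let $h(t)=-\frac{\mathrm d}{\mathrm dt}\log\overline F(e^t)$ be the hazard rate of $\log X$. In a suitable unit of measurement, (1.2) gives an absolutely convergent series
$$
h(t)=\alpha+\sum_{j\in\mathbb N_0^d\setminus\{0\}}c_j\,e^{-(j\cdot b)t},\qquad t\ge0. \tag{1.3}
$$
Fix an integer $d\ge2$ and numbers $M>1$ and $0<\underline b<\overline b$. Our model $\mathcal F$ consists of the laws satisfying (1.3) with
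$$
b\in[\underline b,\overline b]^d,\qquad 1/M\le\alpha\le M,\qquad \sum_j|c_j|\le M,\qquad \overline F(1)\ge1/M .
$$
The exponents and all the coefficients are unknown, and any coefficient may vanish. Nothing is assumed about the shape of $F$ on $(0,1]$.

## 2. Review of tail index estimation under censoring

Under random right censoring one observes $Z_i=\min(X_i,Y_i)$ and $\delta_i=\mathbf 1\{X_i\le Y_i\}$. The $Y_i$ are independent, independent of the $X_i$, and have distribution function $G$. The tail of $Z_i$ is $\overline H=\overline F\,\overline G$. Most of the literature takes $\overline G$ regularly varying with index $-1/\gamma_2$. The limiting proportion of uncensored extremes is then $p=\gamma_2/(\gamma_1+\gamma_2)$, and $H$ has tail index $\gamma=p\gamma_1$.

Beirlant et al. (2007) and Einmahl, Fils-Villetard and Guillou (2008) divided Hill's statistic by the observed proportion of uncensored extremes. This adapted Hill estimator has asymptotic variance $\gamma_1^2/p$. Worms and Worms (2014) used Kaplan–Meier weights instead. For $p>1/2$, the limit theory of that approach is due to Beirlant, Worms and Worms (2019) and Bladt and Rodionov (2023).

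Our starting point is the work of Necir and Soltane (2021), who introduced a kernel version of the Kaplan–Meier weighted estimator. They remove its leading bias term when $p>1/2$ and $\beta_1$ is given. For an unknown second-order parameter they follow Beirlant, Maribe and Verster (2018), and choose the value that makes the corrected estimator most stable over the whole range $k\le n$. Their list of intended models contains the GEV law. This suggests asking over what range of $k$ any correction can succeed for such models, and how the answer depends on the censoring.

Necir, Guesmia and Meraghni (2026) have since covered all $0<p<1$ under second-order conditions. They point out that a finite study horizon lies outside their theory. We know of no optimal rate for infinite expansions in several exponents, even for complete data.

Below, $G$ is any distribution on $(0,\infty]$ with $\overline G(1)>0$. It may have atoms or bounded support. Complete data correspond to $Y=\infty$ and $p=1$.

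### 2.1. New estimators for $\gamma_1$

Put $V_i=\log Z_i$ and $k(t)=\#\{i:V_i\ge t\}$. The Nelson–Aalen estimator of $\int_0^th$ is
$$
\Lambda_n(t)=\sum_{i:\,0<V_i\le t}\frac{\delta_i}{k(V_i)} .
$$
A *candidate* consists of an integer $d'\ge1$, a rational vector $b'\in[\underline b,\overline b]^{d'}$ and a finite sum $g(t)=\sum_{j\in\mathbb N_0^{d'}}g_je^{-(j\cdot b')t}$, with rational coefficients such that $\sum|g_j|\le\log n$. There are countably many candidates, and we fix an enumeration. A candidate *fits* if
$$
\Big|\Lambda_n(t)-\int_0^tg\Big|\le\frac{(\log n)^2}{\sqrt{k(t)}}\qquad\text{for }0\le t\le\max_iV_i . \tag{2.1}
$$
Keep the fitting candidates with the smallest $d'$. Among them, take the first whose product $b'_1\cdots b'_{d'}$ is within $1/n$ of the supremum of these products. Call its sum $\widetilde h$, and set
$$
\widetilde\alpha=\widetilde h(\infty),\qquad \widetilde\gamma_1=1/\widetilde\alpha . \tag{2.2}
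$$
The only input is the range $[\underline b,\overline b]$. Taking the simplest model in a confidence band is an idea found in Donoho (1988).

The fit also provides a bias correction. For a threshold $u>1$, let $N_u$ be the number of uncensored observations above $u$, and define
$$
\widehat\gamma_1(u)=\frac{\sum_{Z_i>u}\log(Z_i/u)}{N_u-\sum_{Z_i>u}\int_{\log u}^{\log Z_i}\{\widetilde h(t)-\widetilde\alpha\}\,\mathrm dt}. \tag{2.3}
$$
Without the sum in the denominator, this is the adapted Hill estimator. Both estimators are set to $1$ when undefined.

Section 3 states the results and Section 4 works out examples. The proofs are in Section 5. They rest on three propositions on exponential series, established in the Appendix.

## 3. Main results

Write $I_q=\int_0^{\pi/2}\sin^q\theta\,\mathrm d\theta$. For a law with exponent vector $b$, define
$$
A=\frac{2}{d!\,b_1\cdots b_d},\qquad t^*(L)=2d\,(AI_{d-2})^{1/d}\Big(\frac{L}{\pi(d-1)}\Big)^{1-1/d},\qquad x_n=\exp t^*\big(\tfrac12\log n\big). \tag{3.1}
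$$
The threshold $x_n$ does not depend on $G$. For $d=2$ it is given by $\log x_n=2\sqrt{\log n/(b_1b_2)}$.

In all upper bounds, the law $F\in\mathcal F$ and its exponent vector may vary with $n$. These bounds are therefore uniform over $\mathcal F$.

**Theorem 3.1.** *Let $\eta>0$.*

*(i) If $n\overline H(x_n^{1+\eta})\to\infty$, then*
$$
\sqrt{n\overline H(x_n^{1+\eta})}\,(\widetilde\gamma_1-\gamma_1)\overset{\mathbf P}{\longrightarrow}0 .
$$

*(ii) If the deterministic thresholds $u_n\ge x_n^{1+\eta}$ satisfy $\mathbf EN_{u_n}\to\infty$, then*
$$
\sqrt{N_{u_n}}\,\Big(\frac{\widehat\gamma_1(u_n)}{\gamma_1}-1\Big)\overset{\mathcal D}{\longrightarrow}\mathcal N(0,1).
$$

For the converse, fix $\gamma_1\in(1/M,M)$ and $b\in[\underline b,\overline b]^d$. We call $r_n$ a *lower bound at $(\gamma_1,b)$* if, for every neighbourhood of $b$, there are $F_n,F_n'\in\mathcal F$ with the following properties for large $n$:

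- Their exponent vectors lie in that neighbourhood.
- Their tail indices are $\gamma_1$ and $\gamma'_{1,n}$, with $r_n\le|\gamma_{1,n}'-\gamma_1|\to0$.
- The total variation distance between the laws of the two censored samples tends to $0$.

Under one of these two laws, any estimator then errs by at least $r_n/2$ with probability at least $1/2-o(1)$, even if it knows $G$.

**Theorem 3.2.** *Let $0<\eta<1$ and $\overline H_0(x)=x^{-1/\gamma_1}\overline G(x)$. There is $c=c(d,\eta)>0$ such that*
$$
\big\{n\overline H_0(x_n^{1-\eta})+n^{1-c}\big\}^{-1/2}
$$
*is a lower bound at $(\gamma_1,b)$.*

**Remark 3.1.** The ratio $\overline H/\overline H_0$ is bounded above and below on $\mathcal F$. So, unless censoring removes all but a polynomially small fraction of the data before $x_n$, the problem is as hard as if the tail were exactly Pareto above $x_n^{1+o(1)}$ and arbitrary below.

Under light-tailed censoring the sample ends long before $x_n$, and a different law takes over. For $0<s\le1$ and $\sigma>0$, put
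$$
T_n(s)=\inf\{t:\overline G(e^t)\le n^{-s}\},\qquad 
\mathcal E(\sigma)=\Big(2-\frac1d\Big)\Big(\frac{\sigma^d}{2dAI_{2d-1}}\Big)^{1/(2d-1)}. \tag{3.2}
$$

**Theorem 3.3.** *Assume that $T_n(1)=o((\log n)^{1-1/d})$, and let $s,\eta\in(0,1)$.*

*(i) With probability tending to one,*
$$
|\widetilde\gamma_1-\gamma_1|\le\exp\Big\{-(1-\eta)\,\mathcal E\Big(\frac{(1-s)T_n(s)\log n}{\pi}\Big)\Big\}.
$$

*(ii) The sequence $\exp\{-(1+\eta)\,\mathcal E(T_n(1)\log n/\pi)\}$ is a lower bound at $(\gamma_1,b)$.*

*In particular, suppose that $T_n(s)\sim T_n(1)$ for every $s$. This holds for censoring with bounded support, and for exponential, gamma and Weibull censoring. Then the optimal rate is*
$$
\exp\{-(1+o(1))\,\mathcal E(T_n(1)\log n/\pi)\}.
$$

The last theorem classifies all censoring distributions. Let $R_n$ be the infimum of the $r$ for which some estimator errs by more than $r$ with probability at most $1/4$ under every $F\in\mathcal F$. Put
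$$
\varrho=\liminf_{n\to\infty}\frac{\log(1/R_n)}{\log n},\qquad 
\Theta=\limsup_{x\to\infty}\frac{-\log\overline G(x)}{(\log x)^{d/(d-1)}}\in[0,\infty].
$$

**Theorem 3.4.** *We have $\varrho=1/2$ if $\Theta=0$, $0<\varrho<1/2$ if $0<\Theta<\infty$, and $\varrho=0$ if $\Theta=\infty$.*

### 3.1. Discussion on the cost of unknown exponents

The factor $2$ in $A$ appears because two competing laws may use different exponents. Suppose that $b$ is known and the candidates are built with $b'=b$. The same proofs then give the upper bounds with $A/2$ in place of $A$. They also give the matching lower bounds for every Diophantine $b$ (see Section 5.1), hence for almost every $b$. In the minimax sense, ignorance of the exponents therefore multiplies $\log x_n$ by exactly $2^{1/d}$.

Some arithmetic condition is needed when $b$ is known. If the $b_i$ are commensurable, there are only $O(\lambda)$ distinct exponents below $\lambda$, and the upper bounds hold with $A$ arbitrarily small. Theorems 3.1–3.4, in which $b$ is unknown, need no such condition.

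### 3.2. The optimal number of upper extremes

Let $\overline G$ be regularly varying, with any $0<p\le1$ and no second-order condition. Let $k=n\overline H(u_n)\to\infty$ be the expected number of exceedances of a threshold $u_n\to\infty$. By Karamata's theorem, $\mathbf EN_{u_n}\sim pk$. Theorem 3.1 then gives, for each $\eta>0$,
$$
\sqrt k\,(\widehat\gamma_1(u_n)-\gamma_1)\overset{\mathcal D}{\longrightarrow}\mathcal N(0,\gamma_1^2/p)\qquad\text{whenever }k\le n\,x_n^{-(1+\eta)/\gamma}.
$$
The limit has no bias, and its variance is that of the adapted Hill estimator. By Theorem 3.2, no estimator is uniformly $\sqrt k$-consistent when $k\ge n\,x_n^{-(1-\eta)/\gamma}$. The largest usable number of extremes is thus
$$
k^*=n\,x_n^{-1/\gamma+o(1)} .
$$

## 4. Examples

The GEV law and the shifted Fréchet law have $d=2$ and $b_1b_2=1/\gamma_1$. A shift of the Burr law with tail $(1+x^{1/\zeta})^{-\zeta/\gamma_1}$ has $d=2$ and $b_1b_2=1/\zeta$. The table gives the optimal rates for $d=2$. Optimality refers to the model $\mathcal F$, in which the coefficients are unknown.

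| Censoring | Optimal rate |
|---|---|
| None, or Pareto-type | $n^{-1/2}\exp\{(1+o(1))\,\gamma^{-1}\sqrt{\log n/(b_1b_2)}\}$ |
| $\overline G(x)=e^{-(\log x)^\theta}$, $1<\theta<2$ | $n^{-1/2}\exp\{(\frac12+o(1))(4\log n/(b_1b_2))^{\theta/2}\}$ |
| Log-normal | between $n^{-1/2+c}$ and $n^{-c}$, for some $c>0$ |
| $\overline G(x)=e^{-(\log x)^\theta}$, $\theta>2$ | $\exp\{-C_n(\log n)^{2(1+1/\theta)/3}\}$, with $C_n\asymp1$ |
| Weibull with shape $\theta$ | $\exp\{-(\frac34+o(1))(3b_1b_2)^{1/3}(\log n\,\log\log n/(\pi\theta))^{2/3}\}$ |
| Follow-up ending at $e^T$ | $\exp\{-(\frac34+o(1))(3b_1b_2)^{1/3}(T\log n/\pi)^{2/3}\}$ |

The value $p=1/2$ plays no role here. With two exponents, the transition occurs at log-normal censoring.

## 5. Proofs

Constants $C$ may change from line to line. They do not depend on $n$ or on $F\in\mathcal F$.

### 5.1. Reduction to extremal problems

As in Donoho and Liu (1991), we reduce both bounds to the study of differences of two members of the model. Put $y(t)=\overline H(e^t)$. Since $\int_0^\infty|h-\alpha|\le M/\underline b$, we have $\overline F(e^t)\asymp e^{-\alpha t}$ uniformly on $\mathcal F$. Hence
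$$
y(t+s)\le Ce^{-s/M}y(t),\qquad s,t\ge0. \tag{5.1}
$$
For a real series $D(t)=c_0+\sum_{\lambda\in\mathcal S}c_\lambda e^{-\lambda t}$ with distinct positive exponents, write
$$
\|D\|_1=|c_0|+\sum|c_\lambda|,\qquad m(\lambda)=\#\big(\mathcal S\cap(0,\lambda]\big).
$$
Let $\mathcal D(A)$ be the set of such series with $\|D\|_1\le1$, $\mathcal S\subset[\underline b,\infty)$ and $m(\lambda)\le A\lambda^d+C_0\lambda^{d-1}$. Here $C_0$ is a sufficiently large constant depending on $d,\underline b,\overline b$. A comparison of volumes gives
$$
\frac{\lambda^d}{d!\,b_1\cdots b_d}\le\#\{j\in\mathbb N_0^d:j\cdot b\le\lambda\}\le\frac{(\lambda+b_1+\dots+b_d)^d}{d!\,b_1\cdots b_d}. \tag{5.2}
$$

**Upper bounds.** Passing to subsequences, we may assume that $A$ converges. Fix $A_+$ larger than its limit and as close to it as we wish.

On the event of Lemma 6.1, every candidate within $1/n$ of $h$ in the supremum norm fits. Such candidates exist with $d'=d$ and $b'$ arbitrarily close to $b$. So the selected candidate has either $d'<d$, or $d'=d$ and $b_1'\cdots b_d'\ge b_1\cdots b_d-1/n$.

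For a fixed $\kappa>0$, put
$$
J(t)=\frac1{2\kappa\log n}\int_t^{t+\kappa}(\widetilde h-h),\qquad\text{so that}\qquad J(\infty)=\frac{\widetilde\alpha-\alpha}{2\log n}.
$$
For any deterministic sequence $T\ge0$, with probability tending to one,
$$
J\in\mathcal D(A_+)\qquad\text{and}\qquad\sup_{[0,T]}|J|\le\frac{(\log n)^2}{\sqrt{n\,y(T+\kappa)}}. \tag{5.3}
$$
The first assertion follows from (5.2) and $\|\widetilde h-h\|_1\le2\log n$, since averaging does not increase the coefficients. The second is trivial if $ny(T+\kappa)\le(\log n)^4$. Otherwise, Chebyshev's inequality gives $k(T+\kappa)\ge ny(T+\kappa)/2$ with probability tending to one. It remains to use $|\int_0^t(\widetilde h-h)|\le2(\log n)^2/\sqrt{k(t)}$, which follows from (2.1) and Lemma 6.1.

**Lower bounds.** Call a set $\mathcal S\subset(0,\infty)$ *regular of density $A$* if:

- [R1] $m(\lambda)=A\lambda^d+O(\lambda^{d-1})$ as $\lambda\to\infty$;
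- [R2] for large $\lambda$, distinct points of $\mathcal S\cap(0,\lambda]$ are at least $\lambda^{-C}$ apart;
- [R3] $\mathcal S+\lambda_0\subset\mathcal S$ for some $\lambda_0\in\mathcal S$.

A vector $v$ is *Diophantine* if $|j\cdot v|\ge C^{-1}|j|^{-C}$ for some $C$ and all nonzero integer vectors $j$. By the Borel–Cantelli lemma, almost every vector is Diophantine.

Choose $b',b''\in[\underline b,\overline b]^d$ close to $b$, with $b_1'=b_1''$ and with $(b_1',\dots,b_d',b_2'',\dots,b_d'')$ Diophantine. Let $\mathcal S$ consist of the positive numbers $j\cdot b'$ and $j\cdot b''$, $j\in\mathbb N_0^d$. The two families overlap only in the multiples of $b_1'$. By (5.2), $\mathcal S$ is regular with $\lambda_0=b_1'$, and its density is as close to $A$ as we wish.

Suppose that series $D_n$ with exponents in $\mathcal S$ satisfy
$$
\|D_n\|_1\to0,\qquad n\int_0^\infty D_n(t)^2\,\overline H_0(e^t)\,\mathrm dt\to0. \tag{5.4}
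$$
Split $D_n=D_n(\infty)+D_{n,1}+D_{n,2}$ according to the two families, and put
$$
h_1=\alpha-D_{n,1},\qquad h_2=\alpha+D_n(\infty)+D_{n,2}.
$$
For large $n$ these are the hazard rates of two laws in $\mathcal F$ concentrated on $(1,\infty)$, and $h_2-h_1=D_n$. With $y$ computed under $h_1$, the Kullback–Leibler divergence between the censored samples is
$$
n\int_0^\infty\Big(h_1\log\frac{h_1}{h_2}-h_1+h_2\Big)y\,\mathrm dt\le Cn\int_0^\infty D_n(t)^2\,\overline H_0(e^t)\,\mathrm dt\to0 .
$$
By Pinsker's inequality, the total variation distance tends to $0$. Condition (5.4) is unchanged when $D_n$ is multiplied by a constant. To prove that $r_n$ is a lower bound, it is therefore enough to obtain (5.4) with $|D_n(\infty)|\ge r_n$, for all such $b',b''$ close enough to $b$.

### 5.2. Proof of Theorem 3.1

Put $T=(1+\eta/2)\log x_n$, $\kappa=1$, $L=\frac12\log n$ and
$$
\epsilon_n=\frac{(\log n)^2}{\sqrt{ny(T+1)}}\ge e^{-L}.
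$$
Take $A_+$ close enough to $A$ that $T\ge(1+\eta/4)t^*(L)$ when $t^*$ is computed with $A_+$. By (5.3) and Proposition 6.1, with probability tending to one,
$$
|J(\infty)|\le2\epsilon_n,\qquad |J'(t)|\le2\epsilon_ne^{-ct}\quad(t\ge T).
$$
Write $\Delta=\widetilde h-h$. Then $\Delta(t)-\Delta(\infty)=-2\log n\sum_{i\ge0}J'(t+i)$, so
$$
|\widetilde\alpha-\alpha|+\sup_{t\ge T}|\Delta(t)-\Delta(\infty)|\le C\epsilon_n\log n=o\big(\{n\overline H(x_n^{1+\eta})\}^{-1/2}\big). \tag{5.5}
$$
The last step uses (5.1) and $\log x_n/\log\log n\to\infty$. This proves (i).

For (ii), put $\tau=\log u_n$ and
$$
\nu_n=\mathbf EN_{u_n}=n\int_\tau^\infty hy,\qquad \Sigma=\int_\tau^\infty k(t)\,\mathrm dt,\qquad W=N_{u_n}-\int_\tau^\infty h(t)k(t)\,\mathrm dt .
$$
The numerator of (2.3) is $\Sigma$, and
$$
\frac1{\widehat\gamma_1(u_n)}-\alpha=\frac W\Sigma-\frac1\Sigma\int_\tau^\infty\{\Delta(t)-\Delta(\infty)\}k(t)\,\mathrm dt .
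$$
By (5.1), $\nu_n\le Cn\overline H(x_n^{1+\eta})$. So (5.5) shows that the last term is $o_{\mathbf P}(\nu_n^{-1/2})$.

Since $h-\alpha\to0$ uniformly on $[\tau,\infty)$, we have $\alpha\,\mathbf E\Sigma\sim\nu_n$. Again by (5.1),
$$
\operatorname{Var}\Sigma\le2n\int_\tau^\infty\!\!\int_t^\infty y(s)\,\mathrm ds\,\mathrm dt\le C\,\mathbf E\Sigma .
$$
Thus $\alpha\Sigma/\nu_n\to1$ in probability, and likewise $N_{u_n}/\nu_n\to1$.

Finally, $W$ is the terminal value of a martingale with unit jumps and predictable variation $\int_\tau^\infty hk=\nu_n(1+o_{\mathbf P}(1))$. The martingale central limit theorem (Andersen et al., 1993, Section II.5) gives $W/\sqrt{\nu_n}\to\mathcal N(0,1)$. Taking reciprocals proves (ii). $\square$

### 5.3. Proof of Theorem 3.2

Apply Proposition 6.2 to the regular set of Section 5.1, with $L=\frac12\log n$ and with $\eta/4$ in place of $\eta$. If the density of that set is close enough to $A$, we obtain $c_1=c_1(d,\eta)>0$ and a series $D$ with
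$$
D(\infty)=1,\qquad\|D\|_1\le n^{(1-c_1)/2},\qquad|D(t)|\le C\log(2+t).
$$
Moreover $|D|\le n^{-c_1/2}$ on $[0,T]$, where $T=(1-\eta/2)\log x_n$.

Put $r_n=\{n\overline H_0(x_n^{1-\eta})+n^{1-c_1/2}\}^{-1/2}$ and $D_n=r_nD$. Then $\|D_n\|_1\le n^{-c_1/4}$, and
$$
\begin{aligned}
n\int_0^\infty D_n^2\,\overline H_0(e^t)\,\mathrm dt&\le Cnr_n^2\big\{n^{-c_1}+(\log T)^2\,\overline H_0(e^T)\big\}\\
&\le C\big\{n^{-c_1/2}+(\log T)^2x_n^{-\alpha\eta/2}\big\}\to0 .
\end{aligned}
$$
Hence (5.4) holds, and the theorem follows with $c=c_1/2$. $\square$

### 5.4. Proof of Theorem 3.3

Since $\overline G(1)>0$ and $\overline G$ is right-continuous, $T_n(s)$ is eventually bounded away from $0$.

(i) Take $\kappa$ small and $T=T_n(s)-2\kappa$. Then $\overline G(e^{T+\kappa})>n^{-s}$ and $\overline F(e^{T+\kappa})=n^{-o(1)}$. By (5.3), $\sup_{[0,T]}|J|\le e^{-L}$ for a deterministic $L\sim\frac{1-s}2\log n$. Proposition 6.3(i) gives
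$$
|\widetilde\alpha-\alpha|\le2\log n\,\exp\{-(1+o(1))\,\mathcal E(2TL/\pi)\},
$$
with $\mathcal E$ computed from $A_+$. The factor $\log n$ is negligible. It remains to take $\kappa$ small enough and $A_+$ close enough to $A$.

(ii) Take $T=T_n(1)$ and $L=\frac12\log n$. Let $D$ be given by Proposition 6.3(ii) with $\eta/2$ in place of $\eta$, and put $D_n=D/\log n$. We have $D^2\le1/n$ on $[0,T]$. On $[T,\infty)$ we have $|D|\le2$ and $\overline G(e^t)\le1/n$. So (5.4) holds. When the density of $\mathcal S$ is close enough to $A$, the value $D_n(\infty)$ exceeds the stated bound. $\square$

### 5.5. Proof of Theorem 3.4

Note that $(\log x_n)^{d/(d-1)}$ is a constant multiple of $\log n$. Theorem 3.2 always gives $\varrho\le1/2$, and clearly $\varrho\ge0$.

If $\Theta=0$, then $\overline H(x_n^2)=n^{-o(1)}$ uniformly on $\mathcal F$. Theorem 3.1 gives $\varrho=1/2$.

If $\Theta>0$, then $\overline G(x_n^{1/2})\le n^{-c'}$ along a subsequence, for some $c'>0$. This uses the monotonicity of $\overline G$ and $\log x_{n+1}\sim\log x_n$. Theorem 3.2 gives $\varrho<1/2$.

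If $\Theta<\infty$, take $L=\varepsilon\log n$, $T=2t^*(L)$ and $\kappa=1$, with $t^*$ computed from $A_+$. For small $\varepsilon$ we have $y(T+1)\ge n^{-1/2}$ eventually. By (5.3) and Proposition 6.1,
$$
|J(\infty)|\le2\max\{n^{-\varepsilon},(\log n)^2n^{-1/4}\}
$$
with probability tending to one. Hence $\varrho>0$.

If $\Theta=\infty$, there are $t_i\to\infty$ and integers $n_i$ with $t_i^{d/(d-1)}=o(\log n_i)$ and $\overline G(e^{t_i})\le1/n_i$. The hypothesis of Theorem 3.3 holds along $(n_i)$, and the proof of part (ii) applies along this subsequence. There $\mathcal E(T_n(1)\log n/\pi)=o(\log n)$, so $\varrho=0$. $\square$

**Conclusion.** For tails given by convergent series in several powers, bias reduction has a sharp limit. Under Pareto-type censoring it reaches down to the threshold $x_n$ and no further, whatever the value of $p$. Under lighter censoring the attainable rate changes twice, and finite follow-up still permits an error smaller than every negative power of $\log n$. We have not determined the exact value of $\varrho$ when $0<\Theta<\infty$. The results are asymptotic, and the efficient computation of (2.2) is not addressed.

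## 6. Appendix

Proposition 6.1 is an inequality of Remez type. Borwein and Erdélyi (1997) proved such inequalities when $\sum1/\lambda<\infty$. Here that sum diverges, and the bound on the coefficients takes the place of sparseness. The limiting measures below solve constrained equilibrium problems of the kind introduced by Rakhmanov (1996) and Dragnev and Saff (1997). We write them as mixtures, in the manner of Buyarov and Rakhmanov (1999).

Throughout, $A>0$ is fixed, and $t^*$ and $\mathcal E$ are given by (3.1) and (3.2). We use Wallis's identity $qI_qI_{q-1}=\pi/2$. In the first two propositions, $a$ is defined by
$$
L=\ell a^d,\qquad\ell=\pi(d-1)AI_{d-2},
$$
so that
$$
t^*(L)=\frac{2L}{\pi a}+2AI_{d-2}a^{d-1}=\frac{2d}{\pi(d-1)}\,\frac La . \tag{6.1}
$$

**Proposition 6.1.** *Let $\eta>0$. There is $c>0$ such that the following holds for all large $L$. If $D\in\mathcal D(A)$, $T\ge(1+\eta)t^*(L)$ and $\epsilon=\max(e^{-L},\sup_{[0,T]}|D|)$, then*
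$$
\sup_{[0,\infty)}|D|\le2\epsilon,\qquad |D'(t)|\le2\epsilon\,e^{-ct}\quad(t\ge T).
$$

*Proof.* Put $S=\max(e^{-L},\sup_{[0,\infty)}|D|)\le1$. It suffices to prove that
$$
|D'(t)|\le Se^{-ct}\qquad\text{for }t\ge(1+\eta)t^*(L). \tag{6.2}
$$
Indeed, this gives $|D(t)-D(T)|\le S/2$ for $t\ge T$, and hence $S\le\epsilon+S/2$.

*Step 1: a three-lines bound.* Let
$$
\Phi(z)=\sum_{\lambda\in\mathcal S}\frac{c_\lambda}{\lambda-z}.
$$
For $\Re z=0$ this equals $\int_0^\infty(D(t)-c_0)e^{zt}\,\mathrm dt$. Since $|D(t)-c_0|\le\min(2S,e^{-\underline bt})$, we get $|\Phi|\le CLS$ on the imaginary axis.

The map $z=a\sin w$ sends the strip $0<\Re w<\pi/2$ conformally onto the right half-plane slit along $[a,\infty)$. For $\lambda<a$, write $\lambda=a\sin w_\lambda$, and put
$$
B(w)=\prod_{\lambda<a}\frac{\tan w_\lambda-\tan w}{\tan w_\lambda+\tan w}=\prod_{\lambda<a}\frac{\sin(w_\lambda-w)}{\sin(w_\lambda+w)} .
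$$
Each factor has modulus at most $1$ in the strip, because $\Re\tan w\ge0$ there.

Fix $\theta_0\in(\pi/4,\pi/2)$. The function $\Phi(a\sin w)B(w)$ is holomorphic and bounded on $0\le\Re w\le\theta_0$. On the line $\Re w=\theta_0$, for $\lambda<a$,
$$
\Big|\frac1{\lambda-z}\cdot\frac{\sin(w_\lambda-w)}{\sin(w_\lambda+w)}\Big|=\frac{|\sin w_\lambda+\sin w|}{a\,|\sin(w_\lambda+w)|^2}\le\frac2{a\cos^2\theta_0},
$$
while $|\lambda-z|\ge a/C$ for $\lambda\ge a$. So $|\Phi B|\le1$ on that line when $L$ is large. As $1/S\le e^L$, the three-lines theorem gives
$$
|\Phi(z)|\le CLS\,\frac{\exp(L\,\Re w/\theta_0)}{|B(w)|},\qquad0\le\Re w\le\theta_0 . \tag{6.3}
$$

*Step 2: the bound on a contour.* Fix a small $\xi\in(0,\underline b/4)$. Let $\Gamma$ be the boundary of $\{\Re z>\xi,\ |\Im z|<\Re z\}$. It consists of two rays and a vertical segment.

On the rays, write $w=w_1+iw_2$. Then $\sinh|w_2|=\tan w_1\cosh w_2$. This implies $w_1<\pi/4$ and $\cosh w_2\ge1/\cos w_1$, so that
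$$
\Re w\le\tan w_1\le\sin w_1\cosh w_2=\Re z/a .
$$
Also, $z^2$ is purely imaginary there. Hence $\tan w=z/\sqrt{a^2-z^2}$ has modulus at most $|z|/a$ and satisfies $|\arg\tan w|\ge\pi/4$. Therefore $\Re\tan w\le\Re z/a$.

For $0\le\Re\zeta\le|\Im\zeta|$ we have
$$
\log\Big|\frac{1+\zeta}{1-\zeta}\Big|=\operatorname{artanh}\frac{2\Re\zeta}{1+|\zeta|^2}\le2\Re\zeta ,
$$
because $\tanh v\ge v/(1+v^2/2)$ for $v\ge0$. We apply this to $\zeta=\tan w/\tan w_\lambda$.

On the segment, both $w$ and $\tan w$ equal $z/a+O(a^{-3})$. Moreover $|\zeta|\le2\xi/\underline b$ and $|\zeta|\le2\Re\zeta$. By Taylor expansion, the bounds on $\Re w$, on $\Re\tan w$ and on the logarithm hold there up to a factor $1+O(\xi^2)+o(1)$.

Thus, on $\Gamma$, the logarithm of the fraction in (6.3) is at most
$$
\big(1+O(\xi^2)+o(1)\big)\Big\{\frac L{a\theta_0}+\frac2a\sum_{\lambda<a}\cot w_\lambda\Big\}\Re z .
$$
Integration by parts gives
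$$
\frac1a\sum_{\lambda<a}\cot w_\lambda=\int_{\underline b}^a\frac{a\,m(\lambda)\,\mathrm d\lambda}{\lambda^2\sqrt{a^2-\lambda^2}}\le(1+o(1))AI_{d-2}a^{d-1}.
$$
Take $\theta_0$ close to $\pi/2$ and $\xi$ small. By (6.1),
$$
|\Phi(z)|\le CLS\exp\{(1+\eta/2)\,t^*(L)\,\Re z\},\qquad z\in\Gamma .
$$

*Step 3: inversion.* Cauchy's formula, applied term by term, shows that $2\pi|D'(t)|=|\int_\Gamma z\Phi(z)e^{-zt}\,\mathrm dz|$. For $t\ge(1+\eta)t^*(L)$ this yields
$$
|D'(t)|\le CLS\exp\Big\{-\frac{\xi\eta\,t}{2+2\eta}\Big\}.
$$
Since $L=O(t^2)$ in this range, (6.2) follows. $\square$

**Proposition 6.2.** *Let $\mathcal S$ be regular of density $A$, and let $0<\eta<1$. There is $c=c(d,\eta)>0$ such that, for all large $L$, some finite series $D$ with exponents in $\mathcal S$ satisfies*
$$
D(\infty)=1,\qquad\|D\|_1\le e^{(1-c)L},\qquad\sup_{[0,(1-\eta)t^*(L)]}|D|\le e^{-cL},
$$
*and $|D(t)|\le C\log(2+t)$ for all $t\ge0$.*

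*Proof.* *Step 1: the limiting measure.* For $r>0$ and $z\notin(-\infty,-r]\cup[r,\infty)$,
$$
\frac2\pi\arcsin\frac zr=\frac2{\pi^2}\int_r^\infty\log\frac{s+z}{s-z}\,\frac{\mathrm ds}{\sqrt{s^2-r^2}} . \tag{6.4}
$$
Both sides vanish at $0$ and have the same derivative. Their real parts extend continuously to the slits and are at most $1$.

Mix these identities over $r\in(0,1)$ with respect to $\ell\,\mathrm d(r^d)$. This produces a measure $\mu_0$ with density
$$
\frac{2\ell}{\pi^2}\int_0^{\min(1,s)}\frac{\mathrm d(r^d)}{\sqrt{s^2-r^2}}\le\frac{2\ell dI_{d-1}}{\pi^2}\,s^{d-1}=dAs^{d-1}.
$$
By (6.4) and its derivative at $z=0$,
$$
\int\log\Big|\frac{s+x}{s-x}\Big|\,\mathrm d\mu_0(s)\le\ell\quad(x>0),\qquad2\int\frac{\mathrm d\mu_0(s)}s=\frac{2d\ell}{\pi(d-1)}=:\tau .
$$
Note that $t^*(L)=\tau a^{d-1}$.

Let $\mu$ be $(1-\eta/4)\mu_0$ restricted to a compact interval of $(0,\infty)$. Take the interval large enough that $2\int s^{-1}\mathrm d\mu>(1-\eta/2)\tau$. Then choose $q>0$ so small that
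$$
\int\log(1+2q/s)\,\mathrm d\mu(s)>(1-\eta/2)\,q\tau . \tag{6.5}
$$
Both $\mu_0$ and $\tau$ are proportional to $A$, so $q$ depends only on $d$ and $\eta$.

*Step 2: the series.* Take $\mathcal S_a$ and $\Pi$ from Lemma 6.2, and put
$$
Q(z)=\prod_{\lambda\in\mathcal S_a}\frac{1+z/(\lambda+2qa)}{1-z/\lambda},\qquad 
D(t)=-\frac1{2\pi i}\int_{-\xi-i\infty}^{-\xi+i\infty}\frac{Q(z)\,e^{-zt}}{z(1-z/\lambda_0)}\,\mathrm dz .
$$
For every $\xi>0$ and $t\ge0$, $D(t)$ is the sum of the residues of the integrand. The residue at $0$ gives $D(\infty)=1$. The coefficient of $e^{-\lambda_0t}$ has modulus $|Q(\lambda_0)|=e^{O(a^{d-1})}$. By Lemma 6.2, the coefficient belonging to $\lambda\in\mathcal S_a$ has modulus at most
$$
\frac{|\Pi(-\lambda)|}{|\Pi'(\lambda)|}\le\exp\{(1-\eta/4)L+o(L)\}.
$$
There are $O(a^d)$ terms, so the bound on $\|D\|_1$ follows.

*Step 3: its size.* If $0<\xi\le qa$, every factor of $Q$ has modulus at most $1$ on the line of integration. Taking $\xi=1/(1+t)$ gives $|D(t)|\le C\log(2+t)$.

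On the line $\Re z=-qa$ we have $|\lambda+2qa+z|=|\lambda-z|$. By (6.5), for large $L$,
$$
|Q(z)|=\prod_{\lambda\in\mathcal S_a}(1+2qa/\lambda)^{-1}\le\exp\{-(1-\eta/2)\,qa\,t^*(L)\}.
$$
Hence $|D(t)|\le C\exp\{-\eta\,qa\,t^*(L)/2\}$ for $t\le(1-\eta)t^*(L)$. By (6.1), $a\,t^*(L)$ is a fixed multiple of $L$, which completes the proof. $\square$

**Proposition 6.3.** *Let $L\to\infty$, and let $T$ be bounded away from $0$ with $T=o(L^{1-1/d})$. Put $\sigma=2TL/\pi$.*

*(i) Uniformly over $D\in\mathcal D(A)$ with $\sup_{[0,T]}|D|\le e^{-L}$, we have $|D(\infty)|\le\exp\{-(1+o(1))\mathcal E(\sigma)\}$.*

*(ii) Let $\mathcal S$ be regular of density $A$, and let $\eta>0$. For large $L$ there is a series $D$ with exponents in $\mathcal S$ such that*
$$
\|D\|_1\le2,\qquad\sup_{[0,T]}|D|\le e^{-L},\qquad D(\infty)=\exp\{-(1+\eta)\mathcal E(\sigma)\}.
$$

*Proof.* Put $\varsigma=2dAI_{2d-1}$, and now define $a$ by $\sqrt{\sigma a}=\varsigma a^d$. Then $\mathcal E(\sigma)=(2-1/d)\varsigma a^d$. The hypotheses give
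$$
a\to\infty,\qquad a^d=o(L),\qquad T=o(a^{d-1}).
$$
The function $\omega(t)=\frac2\pi\Re\arcsin(T/t)$ is bounded and harmonic in the right half-plane slit along $(0,T]$. It equals $1$ on the slit and $0$ on the imaginary axis. Since $\arcsin$ is odd with real coefficients,
$$
L\omega(t)=\big(1+O(T^2/|t|^2)\big)\,\sigma\,\Re(1/t),\qquad|t|\ge2T. \tag{6.6}
$$
Moreover, $\omega$ is nonincreasing along rays from $0$. Indeed, with $w=\arcsin(T/t)$, its radial derivative is a negative multiple of $\Re\tan w\ge0$.

**Part (i).** *Step 1: decay of the transform.* We have $|D|\le1$ for $\Re t\ge0$. The maximum principle for subharmonic functions bounded above therefore gives $|D|\le e^{-L\omega}$.

Fix $\varepsilon\in(0,1/2)$. By (6.6) and monotonicity, there is $C_\varepsilon$ with
$$
L\omega(\rho e^{i\theta})\ge\frac{(1-\varepsilon)\sigma\cos\theta}{\max(\rho,C_\varepsilon T)},\qquad\rho>0,\ |\theta|\le\pi/2 .
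$$
Let $\Phi(z)=\sum c_\lambda/(\lambda-z)$, where the sum now includes $\lambda=0$. For $z=-re^{2i\theta}$ with $|\theta|<\pi/2$, this is the integral of $D(t)e^{zt}$ along the ray $t=\rho e^{-i\theta}$.

Suppose that $r=O(a)$. Then $2\sqrt{\sigma r}\le\sigma/(C_\varepsilon T)$ eventually, because $a^d=o(L)$. So $r\rho+\sigma/\max(\rho,C_\varepsilon T)\ge2\sqrt{\sigma r}$ for all $\rho$, and the integrand has modulus at most
$$
\exp\{-\varepsilon r\rho\cos\theta-2(1-\varepsilon)\sqrt{\sigma r}\cos\theta\}.
$$
Since $2r\cos\theta=|z-r|$, we obtain
$$
|\Phi(z)|\le\frac{2\exp\{-2(1-\varepsilon)\sqrt\sigma\,\Re\sqrt{-z}\}}{\varepsilon\operatorname{dist}(z,[0,\infty))},\qquad|z|=O(a). \tag{6.7}
$$

*Step 2: the residue at the origin.* Put $z=a-w^2$ and $w_\lambda=\sqrt{a-\lambda}$. For $\Re w>0$ the function
$$
f(w)=\Phi(z)\,e^{2(1-\varepsilon)\sqrt\sigma\,w}\prod_{0\le\lambda<a}\frac{w-w_\lambda}{w+w_\lambda}
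$$
is holomorphic. We bound it on the boundary of $\{\Re w>1,\ |w|<\sqrt a/\varepsilon\}$.

For $\lambda<a$, the product of $1/(\lambda-z)$ with its own factor is $(w+w_\lambda)^{-2}$. For $\lambda\ge a$, we have $|\lambda-z|\ge(\Re w)^2$. So $|f|\le e^{2\sqrt\sigma}$ on the line $\Re w=1$.

On the arc, $\operatorname{dist}(z,[0,\infty))\ge1$ and $\Re\sqrt{-z}\ge\Re w-a/|w|$. By (6.7), $|f|\le(2/\varepsilon)e^{2\varepsilon\sqrt{\sigma a}}$ there.

At the interior point $w=\sqrt a$,
$$
|f(\sqrt a)|=\frac{|c_0|}{4a}\,e^{2(1-\varepsilon)\sqrt{\sigma a}}\prod_{0<\lambda<a}\frac{\sqrt a-w_\lambda}{\sqrt a+w_\lambda},
$$
and
$$
\sum_{0<\lambda<a}\log\frac{\sqrt a+w_\lambda}{\sqrt a-w_\lambda}=\int_0^a\frac{\sqrt a\,m(\lambda)\,\mathrm d\lambda}{\lambda\sqrt{a-\lambda}}\le(1+o(1))\,2AI_{2d-1}a^d=(1+o(1))\frac{\varsigma a^d}d .
$$
The maximum principle gives $\log|c_0|\le-(2-1/d-4\varepsilon+o(1))\varsigma a^d$. As $\varepsilon$ is arbitrary, (i) follows.

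**Part (ii).** Put $\Delta=\exp\{-(1+\eta)\mathcal E(\sigma)\}$. Suppose that, along a sequence of values of $L$, no such $D$ exists.

*Step 1: duality.* In $C[0,T]$, the constant function $\Delta$ then lies outside the convex set
$$
\Big\{\sum_{\lambda\in\mathcal S}c_\lambda e^{-\lambda t}+g(t):\ \sum|c_\lambda|\le1,\ \sup|g|\le e^{-L}\Big\},
$$
which has nonempty interior. By the Hahn–Banach theorem there is a nonzero signed measure $K$ on $[0,T]$ whose transform $\widehat K(z)=\int e^{-zt}\,\mathrm dK(t)$ satisfies
$$
\sup_{\mathcal S}|\widehat K|+e^{-L}\|K\|\le\Delta\,\widehat K(0).
$$
Here $\|K\|$ is the total variation. Normalise $K$ so that $\sup_{[0,\infty)}|\widehat K|=1$. Then
$$
\sup_{[0,\infty)}|\widehat K|\le1,\qquad\sup_{\mathcal S}|\widehat K|\le\Delta,\qquad\|K\|\le e^L, \tag{6.8}
$$
and $|\widehat K(x)|\ge1/2$ at some $x\ge0$.

By [R3], replacing $\mathrm dK$ by $e^{-j\lambda_0t}\mathrm dK$ with $j\in\mathbb N_0$ preserves (6.8). We may therefore assume that $x\in[0,\lambda_0]$.

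Next convolve $K$ with the triangular probability density on $[0,2/a]$. This multiplies $\widehat K(z)$ by $\{a(1-e^{-z/a})/z\}^2$. So (6.8) still holds, $|\widehat K(x)|\ge1/3$, and $\int_0^\infty|\widehat K|\le2a$. The support now lies in $[0,T']$, with $T'=T+2/a\sim T$.

*Step 2: growth of $\widehat K$.* Let $\chi(t)=\int(t-s)^{-1}\mathrm dK(s)$. The Cauchy transform of the triangular density is bounded by $Ca$. Hence $|\chi|\le Ca\,e^L$ off $[0,T']$. For $\Re t<0$ we have $\chi(t)=-\int_0^\infty\widehat K(v)e^{vt}\,\mathrm dv$, so $|\chi|\le2a$ there and on the imaginary axis. By the maximum principle, $|\chi|\le Ca\,e^{L\omega}$ in the slit half-plane, where $\omega$ is now computed with $T'$.

Let $z=-re^{2i\theta}$, with $|\theta|\le\pi/2$ and $r\asymp a$. Then
$$
\widehat K(z)=\frac1{2\pi i}\oint\chi(t)e^{-zt}\,\mathrm dt,
$$
where the contour bounds the right half-disc of radius $\sqrt{\sigma/r}$. This radius is of order $a^{d-1}$, and $T=o(a^{d-1})$.

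At the point of the arc with argument $\phi$, (6.6) bounds the logarithm of the modulus of the integrand by
$$
\sqrt{\sigma r}\,\{\cos\phi+\cos(\phi+2\theta)\}+o(a^d)\le2\sqrt{\sigma r}\cos\theta+o(a^d).
$$
On the diameter the bound is $\sqrt{\sigma r}\,|\sin2\theta|+o(a^d)$, and $|\sin2\theta|\le2\cos\theta$. Consequently,
$$
\log|\widehat K(z)|\le2\sqrt\sigma\,\Re\sqrt{-z}+o(a^d),\qquad|z|\asymp a . \tag{6.9}
$$

*Step 3: the limiting measure.* Differentiation verifies that
$$
\sqrt{r-z}-\sqrt r=\frac1{2\pi}\int_r^\infty\log\Big(1-\frac zs\Big)\frac{\mathrm ds}{\sqrt{s-r}},\qquad z\notin[r,\infty),
$$
and the real parts extend continuously to the slit. Mix over $r\in(0,1)$ with respect to $2\varsigma\,\mathrm d(r^{d-1/2})$. The resulting measure $\mu_0$ has density
$$
\frac\varsigma\pi\int_0^{\min(1,s)}\frac{\mathrm d(r^{d-1/2})}{\sqrt{s-r}}\le\frac{\varsigma(2d-1)I_{2d-2}}\pi\,s^{d-1}=dAs^{d-1},
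$$
with strict inequality for $s>1$.

Write $P_\mu(z)=\int\log|1-z/s|\,\mathrm d\mu(s)$. Since $\Re\sqrt{r-z}$ is nondecreasing in $r$,
$$
P_{\mu_0}(z)\ge2\varsigma\,\Re\sqrt{-z}-(2-1/d)\varsigma .
$$
Add to $\mu_0$ a small multiple $\varepsilon$ of Lebesgue measure on $[2,3]$. The density bound is preserved. The added potential is at least $-C\varepsilon$ everywhere and tends to $+\infty$ with $|z|$. So for some $s_*>3$, the total potential exceeds $2\varsigma\Re\sqrt{-z}+2$ whenever $|z|\ge s_*$.

Now restrict the measure to a large compact interval of $(0,\infty)$. Its density is bounded, and is $O(s^{-1/2})$ at infinity. The potential therefore changes by a uniformly small amount on $|z|\le s_*+1$. We obtain a measure $\mu$ to which Lemma 6.2 applies, with
$$
\begin{aligned}
P_\mu(z)&\ge-(1+\eta/2)(2-1/d)\varsigma&&\text{for }|z|\le s_*+1,\\
P_\mu(z)&\ge2\varsigma\,\Re\sqrt{-z}+1&&\text{for }s_*\le|z|\le s_*+1 .
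\end{aligned} \tag{6.10}
$$

*Step 4: interpolation.* Take $\mathcal S_a$ and $\Pi$ from Lemma 6.2. By [R1] there is $r\in[s_*a,(s_*+1)a]$ at distance at least $a^{-d}$ from $\mathcal S$. The residue theorem gives
$$
\frac{\widehat K(x)}{\Pi(x)}=\frac1{2\pi i}\oint_{|z|=r}\frac{\widehat K(z)\,\mathrm dz}{\Pi(z)(z-x)}-\sum_{\lambda\in\mathcal S_a,\ \lambda<r}\frac{\widehat K(\lambda)}{\Pi'(\lambda)(\lambda-x)} .
$$
The left side has modulus at least $1/3$, because $0<\Pi(x)\le1$.

By (6.9), (6.10) and Lemma 6.2, the integral has modulus at most $\exp\{-a^d+o(a^d)\}$. By (6.8), (6.10) and the same lemma, the sum has modulus at most
$$
\Delta\exp\{(1+\eta/2)\mathcal E(\sigma)+o(a^d)\}.
$$
Both bounds tend to $0$, which is a contradiction. $\square$

**Lemma 6.1.** *Uniformly over $\mathcal F$, with probability tending to one, we have $\max_iV_i\le2M\log n$ and*
$$
\Big|\Lambda_n(t)-\int_0^th\Big|\le\frac{(\log n)^2}{2\sqrt{k(t)}}\qquad\text{for }0\le t\le\max_iV_i .
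$$

*Proof.* The first claim follows from $n\overline F(n^{2M})\le C/n$.

Let $W(t)=\#\{i:0<V_i\le t,\ \delta_i=1\}-\int_0^thk$. This is a martingale with predictable variation $\int_0^thk$. For $0\le j\le\log_2n$, put
$$
W_j(t)=\int_0^t\frac{\mathbf 1\{k(s)\ge2^j\}}{k(s)}\,\mathrm dW(s).
$$
Then $\mathbf EW_j(2M\log n)^2\le C2^{-j}\log n$. Doob's inequality and a union bound over $j$ show that, with probability $1-O((\log n)^{-2})$,
$$
\sup_{t\le2M\log n}|W_j(t)|\le2^{-j/2}(\log n)^2/4\qquad\text{for all }j .
$$
If $2^j\le k(t)<2^{j+1}$, then $\Lambda_n(t)-\int_0^th=W_j(t)$, because $k$ is nonincreasing. The claim follows. $\square$

**Lemma 6.2.** *Let $\mathcal S$ be regular of density $A$. Let $\mu$ be a nonzero measure on $[s_0,s_1]\subset(0,\infty)$ with density at most $dAs^{d-1}$. There are sets $\mathcal S_a\subset\mathcal S\cap[as_0,as_1]$ such that $a^{-d}\sum_{\lambda\in\mathcal S_a}f(\lambda/a)\to\int f\,\mathrm d\mu$ as $a\to\infty$, for every continuous $f$. Moreover, the polynomial $\Pi(z)=\prod_{\lambda\in\mathcal S_a}(1-z/\lambda)$ satisfies*
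$$
\log\frac{|\Pi(az)|}{\operatorname{dist}(az,\mathcal S_a)}=a^d\int\log\Big|1-\frac zs\Big|\,\mathrm d\mu(s)+o(a^d),
$$
*uniformly on compact subsets of $\mathbb C$. At a zero $az=\lambda$, the quotient means $|\Pi'(\lambda)|$.*

*Proof.* Divide $[s_0,s_1]$ into $\lfloor\sqrt a\rfloor$ equal intervals $I$. By [R1], each $aI$ contains at least $a^d\mu(I)-O(a^{d-1})$ points of $\mathcal S$. Keep $\lfloor a^d\mu(I)\rfloor$ of them, or all of them if there are fewer. The total discrepancy is $O(a^{d-1/2})$, which proves the first claim.

For the second claim it is enough to show that
$$
a^{-d}\sum\nolimits'\log|z-\lambda/a|\to\int\log|z-s|\,\mathrm d\mu(s)
$$
locally uniformly, where the prime omits one point nearest to $az$.

Replace $|z-s|$ by $\max(|z-s|,\varepsilon)$ on both sides. The convergence is then locally uniform by equicontinuity. This replacement changes the integral by $O(\varepsilon)$. It changes the sum by
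$$
a^{-d}\sum\nolimits'\log^+\frac{\varepsilon a}{|az-\lambda|}.
$$
By [R1], every unit interval contains $O(a^{d-1})$ points of $\mathcal S_a$. By [R2], each term of the primed sum is $O(\log a)$. So the points within distance $1$ of $\Re(az)$ contribute $O(a^{-1}\log a)$. The other points contribute at most $Ca^{-1}\sum_{i\ge1}\log^+(\varepsilon a/i)=O(\varepsilon)$. Letting $a\to\infty$ and then $\varepsilon\to0$ completes the proof. $\square$
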